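# Understanding Fine-Tuning in Nonlinear Unlearning: A Barrier to Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-tuning (FT) on the remaining data is the simplest way to remove training examples from a model. It fails in unregularized linear regression, but there weight decay repairs it. We prove that beyond linear models there is no such repair: unlearning by FT is incompatible with feature learning.

The theorem holds for the squared loss with generic regularization strength and input distribution. It covers every standard architecture, every training algorithm, and gradient-type FT of any duration. Suppose that FT reproduces retraining to sufficiently high precision. Then a deterministic learner with $p$ parameters learns only what linear regression on $p$ fixed features can learn, and this is sharp. A randomized learner needs $\Omega(\sqrt K)$ parameters to beat the zero predictor by a constant on $K$ orthonormal targets. In particular, learning a single ReLU neuron requires exponentially many parameters.

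We also show that the failure can be total on typical data. In diagonal networks of depth at least three with Gaussian inputs, FT preserves all but a vanishing fraction of the deleted labels forever, and no mask removes them without destroying accuracy on the remaining data.

## 1 Introduction

A machine unlearning method receives a trained model and a deletion request. It should return a model close to the one that training without the deleted examples would have produced (Cao & Yang, 2015; Ginart et al., 2019). The cheapest candidate is fine-tuning, which simply continues training on the remaining data.

Ding et al. (2025) asked why FT forgets so little. They answered this for overparameterized linear regression, where the original model already interpolates the remaining data and so FT does not move it. They proposed masking as a remedy and left nonlinear models open.

That explanation depends on the absence of regularization. Any weight decay makes the linear problem strongly convex, and FT then converges to the retrained model. For neural networks one can exhibit bad local minima, but a better architecture or training algorithm might avoid them, and randomized training might hide them. This leads to our question:

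$$\textit{Can a network that learns features, trained in any way, be unlearned by fine-tuning?}$$

Our contributions are as follows.

- **A barrier for all architectures and learners.** If FT matches retraining closely enough, a deterministic learner can learn only targets near a single $p$-dimensional affine space, where $p$ is the number of parameters. Ridge regression attains this bound (Theorem 3.1). We do not assume that the learner minimizes the training objective or runs efficiently.
- **Randomization does not remove the barrier.** When FT only has to match retraining in distribution, learning $K$ orthonormal targets still requires $p=\Omega(\sqrt K)$. Sparse parities and single neurons then need vastly more parameters than they do without unlearning (Corollary 3.2).
- **Limits of masking.** In deep diagonal networks with Gaussian inputs and a random forgetting set, the deleted labels are stored in the choice of active features. No method confined to those features can forget them while fitting the remaining data (Theorem 4.2).

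The precision required in the first two results depends on the network and is not explicit. The third result gives a gap of constant size.

### 1.1 Related Work

**Machine Unlearning Methods.** Descent on the remaining data provably unlearns strongly convex models (Neel et al., 2021). Guarantees for nonconvex FT inject noise (Chien et al., 2024; Koloskova et al., 2025). Saliency methods restrict the update with a mask computed from the forgetting data (Fan et al., 2024) or the remaining data (Ding et al., 2025).

**Machine Unlearning Theory.** One group of negative results concerns particular models. Jagielski et al. (2023) give a nonconvex clustering problem that never forgets, and Bae et al. (2022) measure the gap between warm and cold starts. Block et al. (2025) study interpolating models, and Yu et al. (2025) study staged training. Dolgova et al. (2026) and the preprint *Early Memories Don't Fade Easily* (2026) analyze solvable models in which unlearning keeps the wrong features.

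A second group restricts access to the remaining data (Radić et al., 2026; Cheng et al., 2026). We grant full access and quantify over the architecture and the learner. To our knowledge, no earlier result does so.

**Mathematical Antecedents.** The closest is Christof (2023), who uses the convexity of Chebyshev sets to show that nonlinear least-squares training is unstable and can have spurious minima. Those results concern the objective and its global minimizers, so they do not constrain an arbitrary learner. Our dimension bounds parallel those for linear methods (Yehudai & Shamir, 2019; Kamath et al., 2020). The last step of our main proof adapts degrees-of-freedom arguments (Efron, 2004) and rank bounds for perturbed identity matrices (Alon, 2009).

The mechanism in Section 4 is selection bias in cross-validation (Ambroise & McLachlan, 2002). Its proof uses the $\ell_{2/L}$ cost of deep diagonal networks (Gunasekar et al., 2018) and the lower bound on nonzero coefficients of Chen et al. (2010).

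**Notations.** We write $a\cdot u$ and $|u|$ for the Euclidean product and norm. Given input frequencies $w$, we write $\langle u,v\rangle=\sum_iw_iu_iv_i$ and $\|u\|^2=\langle u,u\rangle$. Distances between predictors use $\|\cdot\|$. The Clarke subdifferential is denoted by $\partial$.

## 2 Machine Unlearning in Nonlinear Models

Let $\mathcal X=\{x_1,\dots,x_N\}$ be a finite input space, possibly very large. We identify a network $f(\theta,\cdot)$, $\theta\in\mathbb R^p$, with its predictions $u(\theta)=(f(\theta,x_i))_{i\le N}$. Its function class is $\mathcal M=u(\mathbb R^p)$. A dataset $D$ is a finite multiset in $\mathcal X\times\mathbb R$, and its objective is

$$F_D(\theta)=\frac1{2|D|}\sum_{(x,y)\in D}(f(\theta,x)-y)^2+\lambda R(\theta),\qquad\lambda>0.$$

**Assumption 2.1.** The functions $u_1,\dots,u_N,R$ are locally Lipschitz and definable in one o-minimal expansion of the real field. Moreover, $R\ge0$ and $R(\theta)\to\infty$ as $|\theta|\to\infty$.

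This covers weight decay and networks of any width and depth built from affine maps, ReLU, sigmoid, max-pooling, softmax attention and stabilized normalization layers.

Fix a rational probability vector $w$ with positive entries. We consider only datasets in which $x_i$ has frequency $w_i$, and we write $\bar y_i$ for the mean label at $x_i$. The *slope* of the objective is

$$s_D(\theta)=\min\Big\{|g|:\ g\in\lambda\,\partial R(\theta)+\sum_iw_i(u_i(\theta)-\bar y_i)\,\partial u_i(\theta)\Big\}.$$

For smooth networks it equals $|\nabla F_D(\theta)|$.

**Learning Procedure.** A *learner* $A$ is any map from datasets to distributions on $\mathbb R^p$. Given a forgetting set $D_f\subset D$, let $D_r=D\setminus D_f$. We compare three models:

- the original model $\theta_o\sim A(D)$;
- the fine-tuned model $\theta_t$, which is the endpoint of a run on $D_r$ started at $\theta_o$;
- the golden model $\theta_g\sim A(D_r)$.

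**Definition 2.2.** Fix $c>0$. A *run* on $D$ is a Lipschitz curve $\gamma:[0,1]\to\mathbb R^p$ such that

$$-\frac{d}{dt}F_D(\gamma(t))\ge c\,s_D(\gamma(t))\,|\gamma'(t)|\quad\text{for almost every }t,\tag{1}$$

$$F_D(\gamma(0))-F_D(\gamma(1))\ge c\,\min_ts_D(\gamma(t))^2.\tag{2}$$

More generally, $c$ may be a fixed positive continuous function of $\bar y$ and $\gamma(0)$.

Condition (1) says that the curve moves downhill at an angle to the level sets. Condition (2) only forbids stopping without progress while the slope is large. For suitable $c$, runs include gradient flow for any time in $[c,\infty]$, its boundedly preconditioned variants, and interpolated gradient descent with a small step on a smooth objective. Infinite trajectories have finite length (Kurdyka, 1998; Bolte et al., 2007) and can be reparameterized. A run may also escape from saddle points.

**Definition 2.3.** Fix $\rho>0$. A request is *small* if it deletes at most a $\rho$ fraction of $D$, preserves the input frequencies, and changes each mean label by at most $\rho$. A learner is *$\delta$-unlearnable* if, for every small request, $\theta_o$ and $\theta_g$ can be coupled so that, with probability at least $1-\delta$, some run on $D_r$ from $\theta_o$ ends within distance $\delta$ of $\theta_g$.

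The run may even be chosen with knowledge of $\theta_g$. The condition holds whenever some FT rule matches retraining within total variation $\delta$. It therefore follows from certified removal by FT (Guo et al., 2020) with small enough parameters.

**Definition 2.4.** A learner *learns $h\in\mathbb R^N$ to accuracy $\varepsilon$* if the following holds for every label bound $B$. On all sufficiently large datasets with labels in $[-B,B]$ and $\bar y$ sufficiently close to $h$, its output satisfies

$$\mathbb E\|u(\theta)-h\|^2\le\varepsilon^2,\qquad\mathbb E\,\lambda R(\theta)\le1.$$

The second condition keeps the weights from diverging, and any constant could replace $1$. If $h\in\mathcal M$ and $\lambda$ is small, minimizing $F_D$ satisfies both conditions.

## 3 Fine-Tuning Fails to Unlearn Models That Learn Features

### 3.1 Arbitrary Architectures and Learners

**Theorem 3.1.** Under Assumption 2.1 there is a closed definable set $E\subset(0,\infty)^N$ of dimension less than $N$, depending only on $u$ and $R$, with the following property. Let $w/\lambda\notin E$. Fix $c,\rho,\varepsilon$ and targets $h_1,\dots,h_K$ of norm at most $1$. In each case below, there is $\delta>0$ such that no learner of the stated kind is $\delta$-unlearnable and learns every target to accuracy $\varepsilon$.

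1. **Deterministic learners,** if no affine subspace of dimension at most $p$ passes within $\varepsilon$ of every target.
2. **All learners,** if some convex combination of the targets is at distance greater than $\varepsilon$ from $\mathcal M$.
3. **All learners,** if there are orthonormal $g_1,\dots,g_K$ and $\alpha>0$ with $\langle h_j,g_j\rangle\ge\varepsilon+\alpha$ for all $j$, and
$$p<\frac{\alpha^3\sqrt{K-1}}{2080}.$$

The exceptional set is negligible. For all but finitely many $\lambda$, the condition $w/\lambda\notin E$ holds on a dense open set of input distributions.

Case 1 is sharp. Suppose a $p$-dimensional affine space passes within less than $\varepsilon$ of every target. Ridge regression on that space learns the targets when $\lambda$ is small, and gradient flow unlearns it exactly. Thus, among deterministic learners that FT can unlearn, **no architecture learns more than a linear model with the same number of parameters**.

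Case 2 gives the same threshold for randomized learners at high accuracy. The closure of $\mathcal M$ has dimension at most $p$, so this case applies for small $\varepsilon$ whenever the targets have affine dimension greater than $p$. Case 3 covers low accuracy. For orthonormal targets it applies with $\alpha=1-\varepsilon$, while the zero predictor already has error $1$.

The mechanism is as follows. Deletions can move the mean labels in either direction. FT only descends, and the retrained model does not depend on the history of deletions. Hence the learner's objective value cannot jump as the labels vary. For generic input frequencies, FT cannot change the predictions without lowering the objective, so the predictions cannot jump either.

For a deterministic learner, the predictions are then the continuous gradient of a convex function. The range of such a gradient is essentially convex, and a convex set of dimension $p$ lies in a $p$-dimensional affine space. A randomized learner has many branches, which may be permuted as the labels move around a loop. We handle these with a degree argument. The proof is in Appendix B.2.

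### 3.2 Parities and Single Neurons

**Corollary 3.2.** Let $\mathcal X=\{\pm1\}^d$, let $w$ be sufficiently close to uniform, and let $w/\lambda\notin E$. Suppose that, for every $\delta>0$, some $\delta$-unlearnable learner on the network learns the class below.

- For the parities of $k$ coordinates and accuracy $1/2$, we have $p=\Omega\big(\binom dk^{1/2}\big)$.
- For the neurons $\mathrm{ReLU}(v\cdot x)$ with $|v|=1$ and accuracy $1/(8d)$, we have $p=\Omega(2^{d/2}/d^3)$.

Without unlearning, regularized risk minimization learns these classes with $O(kd)$ and $d$ parameters, respectively. The proof is in Appendix B.3.

## 4 Masking Does Not Remove Memory Stored in Feature Selection

Theorem 3.1 uses large constructed datasets, and a mask is not a descent step. We now turn to overparameterized regression with random data and random deletions. We keep the linear function class of Ding et al. (2025) but give it depth $L$:

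$$f(\theta,x)=\beta\cdot x,\qquad\beta_j=\prod_{l=1}^L\theta_{lj},\qquad R(\theta)=\tfrac12|\theta|^2.$$

Let $\mathrm{err}_r(\beta)$ and $\mathrm{err}_f(\beta)$ be the fractions of $D_r$ and $D_f$ on which $y\,\beta\cdot x\le0$.

**Assumption 4.1.** Fix $L\ge3$ and $\rho\in(0,1)$. Let $n\to\infty$ with $d/n\to\infty$, $\log d=o(n)$ and $\lambda=n^{-1+1/L}$. The $n$ examples are i.i.d. with $x\sim\mathcal N(0,I_d)$. The label $y\in\{\pm1\}$ depends only on the first $\lfloor d/2\rfloor$ coordinates and on independent noise, with Bayes error $e^*$. The set $D_f$ is a uniformly random subset of size $\lfloor\rho n\rfloor$, chosen independently of the data and of training.

**Theorem 4.2.** Under Assumption 4.1, put $\varepsilon_n=(\log(d/n))^{-1/L}$ and fix any $t_n=o(n/\log(d/n))$. With probability tending to one, $\min F_D\le L\varepsilon_n/2$.

Let training return any second-order stationary point $\theta_o$ with $F_D(\theta_o)\le L\varepsilon_n$, and let $S$ be the support of its coefficient vector. With probability tending to one:

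1. Every $\beta$ with at most $t_n$ nonzero coordinates outside $S$ satisfies $\mathrm{err}_f(\beta)\le\mathrm{err}_r(\beta)+o(1)$, uniformly.
2. Gradient flow on $D_r$ from $\theta_o$ has $\mathrm{err}_f=o(1)$ at all times and in the limit. The golden model has $\mathrm{err}_f\ge e^*-o(1)$.
3. All weights of $\theta_o$ outside $S$ are zero. Gradient flow on $D_r$ returns them to zero from any $\theta$ with $F_{D_r}(\theta)\le n$ and $|\theta_{\cdot j}|\le n^{-2}$ for all $j\notin S$.

With random labels, the retrained model is at chance on the forgetting data, while the fine-tuned model remains almost perfect on it.

The theorem also covers masks. Zeroing weights cannot enlarge $S$, and every prediction loss has zero gradient on a feature whose weights all vanish. So gradient ascent, random relabeling and masked updates stay inside $S$, whichever saliency map is used. By part 1, their forgetting error cannot exceed their remaining error by more than $o(1)$. By part 3, a small perturbation before FT does not help.

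Depth is essential. At depth one the objective is strongly convex. At depth two every second-order stationary point solves the Lasso, so FT that escapes saddles reaches a global minimum. The proofs are in Appendix B.4.

## 5 Conclusion

In linear regression, the failure of FT to unlearn disappears with regularization. For models that learn features, it persists under every choice of architecture and training algorithm. A method that unlearns such models to arbitrary precision must leave the descent paths of the remaining objective, for example by injecting noise or reinitializing. Masking alone can be insufficient, because the deleted information may lie in which features are active.

## Appendix A. Discussion

The threshold $\delta$ in Theorem 3.1 comes from a compactness argument. The theorem rules out exact unlearning and guarantees whose error can be driven to zero, but not a coarse approximation for a given network.

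Its proof uses the squared loss and large datasets with large label noise. We do not treat cross-entropy. Minibatch SGD is covered only when it stays close to a run. For randomized learners, we do not know whether $\sqrt K$ can be improved to $K$.

## Appendix B. Proofs

### B.1 Useful Properties

**Property 1** (van den Dries, 1998; van den Dries & Miller, 1996).

1. Definable sets are closed under first-order constructions and are finite unions of connected $C^2$ cells. A definable map on an open set is $C^2$ outside a closed definable set of lower dimension.
2. Every definable family of nonempty sets has a definable selection.
3. Dimension does not increase under definable maps or closure. A definable set of codimension $k$ in a product has fibers of codimension at least $k$ over almost every base point.
4. A closed definable set of dimension less than $N$ in $\mathbb R^N$ is a $C^1$ hypersurface outside a closed definable subset of dimension at most $N-2$.

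In particular, almost every line in a given direction meets a definable set of codimension one in finitely many points, and misses one of codimension two. A closed definable set of codimension two cannot disconnect a convex open set.

**Property 2** (Davis et al., 2020, Theorem 5.8). Let $g$ be locally Lipschitz and definable, and let $\gamma$ be absolutely continuous. For almost every $t$, we have $(g\circ\gamma)'(t)=v\cdot\gamma'(t)$ for all $v\in\partial g(\gamma(t))$.

For $w\in(0,\infty)^N$ and $a\in\mathbb R^N$, put

$$F_{w,a}(\theta)=\lambda R(\theta)+\sum_i\Big(\tfrac12w_iu_i(\theta)^2-a_iu_i(\theta)\Big).$$

When $a_i=w_i\bar y_i$, this differs from $F_D$ by a constant. Define slopes and runs for $F_{w,a}$ by the same formulas as before. The slope is definable and lower semicontinuous in $(w,a,\theta)$. Let $\mathrm{Crit}(w,a)$ be its zero set.

By Property 2, along any $C^1$ curve with $\theta(t)\in\mathrm{Crit}(w(t),a(t))$,

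$$\frac d{dt}F_{w,a}(\theta)=\sum_i\Big(\tfrac12w_i'u_i^2-a_i'u_i\Big).\tag{3}$$

So $F_{w,a}$ is constant on each cell of $\mathrm{Crit}(w,a)$ and has finitely many critical values. Since $F_{w,a}\ge\lambda R-\sum_ia_i^2/(2w_i)$, sublevel sets are bounded, locally uniformly in $(w,a)$. In particular, $\mathrm{Crit}(w,a)$ is compact.

**Lemma B.1.** There is a closed definable set $E\subset(0,\infty)^N$ with $\dim E<N$ such that, if $w/\lambda\notin E$, then $u(\mathrm{Crit}(w,a))$ is finite for *every* $a$.

*Proof.* Dividing the objective by $\lambda$, we may assume $\lambda=1$. Consider the set of $w$ for which some $F_{w,a}$ has $2^N+1$ critical points with equal values and distinct predictions. It suffices to show that this definable set has empty interior, and to take its closure for $E$.

Suppose it has interior. By Property 1, on some open set we can choose $a(w)$, the critical points and their common value $V(w)$ as $C^1$ functions of $w$. By (3), each of the $2^N+1$ prediction vectors solves

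$$\tfrac12u_i^2=\frac{\partial V}{\partial w_i}+\frac{\partial a}{\partial w_i}\cdot u,\qquad i=1,\dots,N.$$

These equations reduce every polynomial in $u$ to a multilinear one on their solution set. Multilinear polynomials form a space of dimension $2^N$, and polynomials interpolate every function on a finite set. So there are at most $2^N$ solutions, a contradiction. ∎

From now on fix $w$ with $w/\lambda\notin E$ and drop it from the notation. Write $G=F_0$, so that

$$F_a=G-a\cdot u,\qquad G\ge\tfrac12\|u\|^2.$$

Call $(u(\theta),G(\theta))$ the *state* of $\theta$. Each set $\mathrm{Crit}(a)$ has finitely many states. Let $\mathcal R$ be the closure of the set of triples $(a,\theta,\theta')$ such that a run for $F_a$ leads from $\theta$ to $\theta'$. Let $\mathcal R_a$ be its fiber over $a$.

**Lemma B.2.** If $(\theta,\theta')\in\mathcal R_a$, then $F_a(\theta')\le F_a(\theta)$. If equality holds, both points are critical and have the same state.

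*Proof.* The inequality passes to limits. Suppose equality holds, and take runs $\gamma_n$ for $a_n\to a$ whose endpoints converge to $\theta$ and $\theta'$. Their constants $c$ are bounded below by some $c_0>0$, and their total decreases tend to zero. Their images are uniformly bounded, so a subsequence converges in Hausdorff distance to a connected compact set $\Gamma$ containing $\theta$ and $\theta'$.

If $\Gamma$ is a single point, it is critical by (2) and lower semicontinuity.

Otherwise, suppose some $\vartheta\in\Gamma$ is not critical. For small $r>0$ and large $n$, the slope of $F_{a_n}$ is at least $r$ on the ball $B(\vartheta,2r)$, and $\gamma_n$ visits both $B(\vartheta,r)$ and the complement of $B(\vartheta,2r)$. By (1), the decrease along $\gamma_n$ is at least $c_0r^2$, a contradiction.

Thus $\Gamma\subset\mathrm{Crit}(a)$. The state is continuous and takes finitely many values on the connected set $\Gamma$, so it is constant there. ∎

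### B.2 Proof of Theorem 3.1

Suppose that for every $k$ there is a $(1/k)$-unlearnable learner $A_k$ that learns all the targets to accuracy $\varepsilon$. We first pass to a limiting learner. We then show that it is locally a mixture of convex learners, and use this to define its response to losses other than the squared loss. Suitable losses give the three contradictions.

Write $a^j=(w_ih_{j,i})_{i\le N}$. Call $a$ and $a'$ *close* if $|a_i-a_i'|<\rho w_i$ for all $i$.

#### Step 1: A limiting learner

**Lemma B.3.** There are probability measures $\mu_a$ on $\mathrm{Crit}(a)$, for $a\in\mathbb R^N$, with the following properties.

1. For close $a,a'$, some coupling of $(\mu_a,\mu_{a'})$ is supported on $\mathcal R_{a'}$.
2. $\mathbb E_{\mu_{a^j}}\|u-h_j\|^2\le\varepsilon^2$ for every $j$.
3. The supports are locally uniformly bounded, and the law $\pi_a$ of the state under $\mu_a$ is weakly continuous in $a$.
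4. If the $A_k$ are deterministic, every $\pi_a$ is a point mass.

*Proof.* **Nested datasets.** Fix an integer $q\ge1/\rho$. For each $k$, choose sizes $n_\ell=n_0(1+1/q)^\ell$, $0\le\ell\le k$, with all $n_\ell w_i$ integral.

Given $a$, put $y_i=a_i/w_i$. For $k\ge\max_i|y_i|$, let $D_a^{k,\ell}$ contain $n_\ell w_i$ copies of $x_i$. Of these, $\lfloor n_\ell w_i(1+y_i/k)/2\rfloor$ have label $k$ and the rest have label $-k$. The mean label at $x_i$ is within $2k/(n_0w_i)$ of $y_i$. Choose $n_0=n_0(k)$ so large that this error is at most $1/k$ and Definition 2.4 applies to $A_k$ on every $D_{a^j}^{k,\ell}$.

For fixed $a$ and $\ell$, each of the two labels occurs $(\frac12+o(1))n_\ell w_i$ times at $x_i$ as $k\to\infty$. Hence, for close $a,a'$ and large $k$, the dataset $D_{a'}^{k,\ell}$ results from $D_a^{k,\ell+1}$ by a small request.

**Tightness.** For every $a$ and $\eta>0$, we claim there is a compact set $Q$ such that

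$$\liminf_k\Pr\big(A_k(D_a^{k,\ell})\in Q\big)\ge1-\eta\quad\text{for every }\ell.$$

For $a=a^1$ this follows from $\mathbb E\,\lambda R\le1$. The claim passes from $a$ to any close $a'$, because runs do not increase the objective and sublevel sets are locally uniformly bounded. Every $a$ is reached from $a^1$ in finitely many close steps.

**Limits.** Fix a nonprincipal ultrafilter on $\mathbb N$. Let $\mu_a^\ell$ be the weak limit in $k$, along this ultrafilter, of the law of $A_k(D_a^{k,\ell})$. Since $\mathcal R$ is closed, the couplings of Definition 2.3 converge to a coupling of $(\mu_a^{\ell+1},\mu_{a'}^\ell)$ supported on $\mathcal R_{a'}$.

Let $\mu_a$ be the limit in $J$, along the ultrafilter, of $J^{-1}\sum_{\ell<J}\mu_a^\ell$. Shifting $\ell$ by one does not change this limit, so averaging the couplings gives part 1. Part 2 follows by lower semicontinuity.

Apply part 1 with $a'=a$. Then $F_a(\theta')\le F_a(\theta)$, and both sides have the same law, so they are equal almost surely. By Lemma B.2, $\mu_a$ is supported on $\mathrm{Crit}(a)$.

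**Continuity.** For $a'$ close to $a$, part 1 gives $F_{a'}\le\max_{\mathrm{Crit}(a)}F_{a'}$ on the support of $\mu_{a'}$. This proves local boundedness.

Now let $a_n\to a$ and let $\mu$ be a subsequential limit of $\mu_{a_n}$. Applying part 1 in both directions gives couplings of $(\mu,\mu_a)$ and of $(\mu_a,\mu)$ supported on $\mathcal R_a$. Therefore $\mathbb E_\mu F_a=\mathbb E_{\mu_a}F_a$, and the couplings preserve $F_a$ almost surely. By Lemma B.2 they preserve the state. This proves part 3.

**Deterministic learners.** In this case $\mu_a^\ell$ is a point mass at some $\theta^\ell$. The sequence $\theta^\ell$ is bounded and $F_a(\theta^\ell)$ is nondecreasing. Every limit point of $(\theta^{\ell+1},\theta^\ell)$ is therefore an equality case of Lemma B.2. So the states of $\theta^\ell$ have finitely many limit points, and their increments tend to zero. They converge, which proves part 4. ∎

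#### Step 2: Local convexity

For a differentiable function $U$, write $\phi_U(a)=(\nabla U(a),\ a\cdot\nabla U(a)-U(a))$. Put

$$\Lambda=\{(a,u,G):(u,G)\in\operatorname{supp}\pi_a\}.$$

**Lemma B.4.** The set $\Lambda$ is closed and definable. There are closed definable sets $Z\subset\Sigma\subset\mathbb R^N$, of codimension at least two and one respectively, with the following property. On a ball around any point outside $Z$,

$$\pi_a=\sum_\sigma\omega_\sigma\,\delta_{\phi_{U_\sigma}(a)}.\tag{4}$$

The sum is finite, the weights are positive constants, and the $U_\sigma$ are definable, convex and $C^1$. Outside $\Sigma$ they are $C^2$.

*Proof.* **Away from $\Sigma$.** By cell decomposition, there is a closed definable $\Sigma$ of lower dimension such that, on each component of its complement, the critical values are $C^2$ functions $-U_1<\dots<-U_r$.

After enlarging $\Sigma$, every critical point with value $-U_\sigma(a)$ has $u=\nabla U_\sigma(a)$. Otherwise a $C^1$ selection of exceptions on an open set would contradict (3). Hence $\pi_a=\sum_\sigma\omega_\sigma(a)\delta_{\phi_{U_\sigma}(a)}$ for some weights $\omega_\sigma(a)\ge0$.

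Take $a,a'$ in a small ball in one component, with the coupling $(\theta,\theta')$ of Lemma B.3. If $\theta$ has index $\sigma$, then

$$F_{a'}(\theta')\le F_{a'}(\theta)=-U_\sigma(a)-\nabla U_\sigma(a)\cdot(a'-a).\tag{5}$$

For a small enough ball and $\sigma<r$, the right side is less than $-U_{\sigma+1}(a')$. So the index of $\theta'$ is at most that of $\theta$.

Exchanging $a$ and $a'$ shows that the two indices have the same law. Thus the weights are locally constant, and the coupling preserves the index almost surely. When $\omega_\sigma>0$, inequality (5) now reads

$$U_\sigma(a')\ge U_\sigma(a)+\nabla U_\sigma(a)\cdot(a'-a),$$

so $U_\sigma$ is locally convex.

Call the maps $\phi_{U_\sigma}$ with positive weight *sheets*. There are finitely many, so their weights are bounded below. By continuity of $\pi_a$, the set $\Lambda$ is the closure of the union of their graphs. It is therefore closed and definable.

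**Across $\Sigma$.** By Property 1, we can choose $Z$ so that, near each $a_0\in\Sigma\setminus Z$, the set $\Sigma$ is a $C^1$ hypersurface on which the number of atoms of $\pi_a$ is constant.

Each sheet on either side extends continuously to this hypersurface. Indeed, it is bounded, and its cluster set at a boundary point is a connected subset of a finite fiber of $\Lambda$.

Fix an atom of $\pi_{a_0}$, of mass $\omega$. For $a\in\Sigma$ near $a_0$, exactly one atom of $\pi_a$ lies near it, by continuity and the constant count. So all sheets that tend to this atom have the same boundary values near $a_0$. On each side, their weights sum to $\omega$.

Glue each such sheet of weight $\omega^+$ on one side to each such sheet of weight $\omega^-$ on the other, and give the result weight $\omega^+\omega^-/\omega$. Doing so for every atom gives (4).

Each glued function $U$ is continuous, and its gradient extends continuously across $\Sigma$. Almost every segment meets $\Sigma$ finitely often, and along it $U$ has a continuous nondecreasing derivative. The gradient inequality therefore holds for almost every pair of points, and by continuity for all pairs. So $U$ is convex and $C^1$. ∎

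#### Step 3: Changing the loss

The local functions in (4) need not extend to all of $\mathbb R^N$. Nevertheless, their mixture has a well-defined response to convex losses. Write $\mathbb E_j$ for expectation under $\pi_{a^j}$.

**Lemma B.5.** Let $\Phi:\mathbb R^N\to\mathbb R$ be semialgebraic and $C^2$, with bounded gradient and positive definite Hessian. Let $\eta>0$. There are a closed definable set $Z_0\subset\mathbb R^N$ of codimension at least two and probability measures $\nu_z$ on $\mathcal M$, for $z\notin Z_0$, with the following properties.

1. Locally, $\nu_z=\sum_\sigma\omega_\sigma\delta_{u_\sigma(z)}$ with finitely many constant weights. Each $u_\sigma$ is continuous and definable, and $u_\sigma(z)$ minimizes $\Psi_\sigma(u)+\Phi(z-u)$ for a convex function $\Psi_\sigma$ independent of $z$.
2. For every convex combination $z=\sum_l\beta_lz^l\notin Z_0$ and any indices $j(l)$,
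$$\mathbb E_{\nu_z}\Phi(z-u)\le\eta+\sum_l\beta_l\,\mathbb E_{j(l)}\Phi(z^l-u).\tag{6}$$

*Proof.* For $\xi=(b,t,z)\in\mathbb R^N\times(0,\infty)\times\mathbb R^N$, call $(a,u,G)\in\Lambda$ a *solution* if

$$a=b+t\nabla\Phi(z-u).\tag{7}$$

Since $\nabla\Phi$ is bounded, solutions stay in a compact set when $\xi$ does. Let $Z'$ be the set of $\xi$ that have a solution with $a\in Z$. It is closed and definable. The part of $\Lambda$ over $Z$ has dimension at most $N-2$, because its fibers are finite. Solving (7) for $b$ shows that $Z'$ has codimension at least two, both in the whole space and in every slice of fixed $z$.

For $\xi\notin Z'$, let $\nu_\xi$ give the state of each solution the mass $\pi_a(\{(u,G)\})$.

**Local form.** Fix $\xi_0\notin Z'$ and a solution $(a_0,u_0,G_0)$. Take the representation (4) on a closed ball $B$ centered at $a_0$. For each $\sigma$ with $\phi_{U_\sigma}(a_0)=(u_0,G_0)$, set

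$$G_\sigma(u)=\max_{a\in B}\,\big(a\cdot u-U_\sigma(a)\big).$$

For $a$ in the interior of $B$, the equation $u=\nabla U_\sigma(a)$ is equivalent to $a\in\partial G_\sigma(u)$, and then $\phi_{U_\sigma}(a)=(u,G_\sigma(u))$. On this branch, (7) therefore says that $u$ minimizes

$$G_\sigma(u)-b\cdot u+t\,\Phi(z-u).\tag{8}$$

This function is finite and strictly convex, and at $\xi_0$ it is minimized by $u_0$. For $\xi$ near $\xi_0$, it has a unique minimizer, which is continuous and definable in $\xi$.

So each branch through the solution carries exactly one nearby solution. In particular, the solutions at $\xi_0$ are isolated, hence finite in number. By compactness, all solutions for nearby $\xi$ arise in this way. Thus $\nu_\xi$ is locally a sum of point masses at the minimizers of (8), with constant weights.

**Total mass.** The mass of $\nu_\xi$ is locally constant on the complement of $Z'$, which is connected. Take $b\notin\Sigma$ and $t$ small. Every solution then has $a$ near $b$, and each sheet carries exactly one solution by the contraction principle. So the mass is $1$. The same argument shows that

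$$\nu_{(b,t,z)}\to\pi_b\quad\text{as }t\downarrow0,\qquad\text{for }b\notin\Sigma,\tag{9}$$

with uniformly bounded supports.

**The mean value.** Define

$$\mathcal E(b,t,z)=\mathbb E_{\nu_\xi}\big[G-b\cdot u+t\,\Phi(z-u)\big].$$

Locally this is a fixed average of the minimum values of (8). Hence it is $C^1$ outside $Z'$. It is locally concave in $(b,t)$, with gradient $(-\mathbb E_{\nu_\xi}u,\ \mathbb E_{\nu_\xi}\Phi(z-u))$. It is locally convex in $z$, because (8) is jointly convex in $(u,z)$.

For fixed $z$, almost every segment in the $(b,t)$ variables misses $Z'$. Concavity along these segments and continuity give

$$\mathcal E(b,t,z)\le\mathbb E_{\nu_{(a,t',z)}}\big[G-b\cdot u+t\,\Phi(z-u)\big]$$

whenever both parameter points lie outside $Z'$. Let $t'\downarrow0$ using (9), and then use continuity of $\pi_a$. For every $a$, we obtain

$$\mathcal E(b,t,z)\le\mathbb E_{\pi_a}\big[G-b\cdot u+t\,\Phi(z-u)\big].\tag{10}$$

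Choose $C$ such that, for all $|b|\le1$, we have $G-b\cdot u\ge-C$ on all states and $\mathbb E_j[G-b\cdot u]\le C$ for all $j$. Fix $|b|\le1$ and $t\ge2C/\eta$ for which the slice $Z_0=\{z:(b,t,z)\in Z'\}$ has codimension at least two. Let $\nu_z$ be the law of $u$ under $\nu_{(b,t,z)}$. Part 1 follows from (8).

Almost every segment in $z$ misses $Z_0$. So convexity along segments and (10) give, for $z\notin Z_0$,

$$\mathcal E(b,t,z)+\nabla_z\mathcal E(b,t,z)\cdot(z'-z)\le C+t\,\mathbb E_j\Phi(z'-u).$$

By continuity this holds for every $z'$. Take $z'=z^l$ and $j=j(l)$, and average with weights $\beta_l$. Since $\mathcal E(b,t,z)\ge t\,\mathbb E_{\nu_z}\Phi(z-u)-C$, we obtain (6). ∎

#### Step 4: The three cases

**Case 1.** Here $\pi_a$ is a point mass at a continuous state $(u(a),G(a))$. Put $U(a)=a\cdot u(a)-G(a)$. Outside $\Sigma$, this function is locally convex with gradient $u(a)$. The segment argument in Lemma B.4 shows that it is convex and $C^1$ on $\mathbb R^N$.

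The range of $\nabla U$ lies in the convex set $\operatorname{dom}U^*$ and contains its relative interior (Rockafellar, 1970, Theorem 23.4 and Corollary 23.5.1). This range also lies in $\mathcal M$, which has dimension at most $p$. So its affine hull has dimension at most $p$. That hull contains $u(a^j)$, which is within $\varepsilon$ of $h_j$ for every $j$. This is a contradiction.

**Case 2.** Let $h=\sum_j\beta_jh_j$ be a convex combination. Apply Lemma B.5 with $\Phi(v)=\sqrt{\|v\|^2+\kappa^2}$. Choose an arbitrarily small $\zeta$ with $h+\zeta\notin Z_0$, and use (6) with $z^j=h_j+\zeta$. This gives

$$\operatorname{dist}(h+\zeta,\mathcal M)\le\varepsilon+\eta+\kappa+\|\zeta\|.$$

Hence $\operatorname{dist}(h,\mathcal M)\le\varepsilon$ for every such $h$, a contradiction.

**Case 3.** Extend $g_1,\dots,g_K$ to an orthonormal basis, and from now on write vectors in its coordinates. Since $\varepsilon+\alpha\le1$, Lemma B.3 gives

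$$\mathbb E_ju_j\ge\alpha,\qquad\mathbb E_j\|u\|^2\le4.$$

Set

$$m=\lceil64p/\alpha^2\rceil\le65p/\alpha^2,\qquad\tau=4/\alpha,\qquad r=\tau/m.$$

The hypothesis on $p$ implies $K\ge m+1$.

*Choice of coordinates.* Choose an index $j_0\le K$ and a set $I$ of $m$ other indices in $\{1,\dots,K\}$ uniformly at random. For $j\in I\cup\{j_0\}$, put $o_j=\sum_{l\in I\setminus\{j\}}\mathbb E_j|u_l|$.

By Cauchy–Schwarz, the average of $\mathbb E_j|u_l|$ over the $K-1$ indices $l\ne j$ is at most $2/\sqrt{K-1}$. So we can fix a choice for which

$$\frac1{4m}\sum_{j\in I}o_j+\frac34o_{j_0}\le\frac{2m}{\sqrt{K-1}}.\tag{11}$$

For $\kappa\in(0,1)$, apply Lemma B.5 with

$$\Phi(v)=\sum_{l\in I}\sqrt{v_l^2+\kappa^2}+\kappa\sum_{l\notin I}\sqrt{v_l^2+\kappa^2}.$$

Let $z$ be uniform on $[-r,r]^N$. We bound

$$Q=\mathbb E_z\,\mathbb E_{\nu_z}\sum_{j\in I}|z_j-u_j|$$

from both sides.

*Upper bound.* Since $(x-\tau)_+\le x^2/(4\tau)$,

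$$\mathbb E_j|\tau-u_j|=\tau-\mathbb E_ju_j+2\,\mathbb E_j(u_j-\tau)_+\le\tau-\alpha/2.$$

Write $z$ as a convex combination of points that agree with $z$ outside $I$. For each $j\in I$, give weight $|z_j|/\tau\le1/m$ to the point whose $I$-part is $\operatorname{sign}(z_j)\,\tau e_j$. Give the remaining weight to the point whose $I$-part is zero.

In (6), use index $j$ for the point $\tau e_j$, and index $j_0$ for the negative points and for zero. The expected $\ell_1$ errors on $I$ at these three kinds of points are at most $\tau-\alpha/2+o_j$, $\ \tau+o_{j_0}$ and $o_{j_0}$, respectively.

The point $\tau e_j$ has expected weight $1/(4m)$, and $\mathbb E_z\sum_{j\in I}|z_j|=mr/2$. With (11), this gives

$$Q\le\frac{mr}2-\frac\alpha8+\frac{2m}{\sqrt{K-1}}+\eta+O(\kappa).\tag{12}$$

The implied constant does not depend on $\eta$ or $\kappa$.

*Lower bound.* Consider a local branch $u_\sigma(z)$ at a point where it is $C^1$. Let $T$ be its Jacobian and let $H=\nabla^2\Phi(z-u_\sigma(z))$, a positive diagonal matrix.

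We have $\nabla\Phi(z-u_\sigma)\in\partial\Psi_\sigma(u_\sigma)$, and subdifferentials of convex functions are monotone. Hence $H(\zeta-T\zeta)\cdot T\zeta\ge0$ for all $\zeta$. So $\tilde T=H^{1/2}TH^{-1/2}$ satisfies $\zeta\cdot\tilde T\zeta\ge|\tilde T\zeta|^2$. It follows that $\tilde T$ has operator norm at most $1$ and that $T_{jj}=\tilde T_{jj}\in[0,1]$.

The branch takes values in $\mathcal M$, so $T$ has rank at most $p$. Therefore $\operatorname{tr}T\le p$. Writing $\bar T_j(z)=\partial_{z_j}\mathbb E_{\nu_z}u_j$, we conclude that

$$\bar T_j\ge0,\qquad\sum_{j\in I}\bar T_j\le p\quad\text{almost everywhere}.\tag{13}$$

Fix $j\in I$ and all coordinates of $z$ except $s=z_j$, and write $\nu_s$ for $\nu_z$. Almost every such line misses $Z_0$. Along it, the $j$th coordinate of each local branch is continuous and piecewise $C^1$, with derivative in $[0,1]$. For every $1$-Lipschitz function $\chi$, the map $s\mapsto\mathbb E_{\nu_s}\chi(u_j)$ is thus locally Lipschitz, with derivative at most $\bar T_j$ in absolute value. Hence

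$$\mathbb E_{\nu_s}|s-u_j|\ge\mathbb E_{\nu_0}|s-u_j|-\Big|\int_0^s\bar T_j\Big|.$$

Average over $s\in[-r,r]$. The first term averages to at least $r/2$, because $\nu_0$ does not depend on $s$. The second averages to at most $\frac12\int_{-r}^r\bar T_j=r\,\mathbb E_s\bar T_j$. Averaging over the other coordinates, summing over $j$ and using (13) gives

$$Q\ge\frac{mr}2-rp.\tag{14}$$

Combine (12) and (14), and let $\eta,\kappa\to0$. Since $rp=4p/(\alpha m)\le\alpha/16$, we get

$$\sqrt{K-1}\le\frac{32m}\alpha\le\frac{2080\,p}{\alpha^3}.$$

This contradicts the hypothesis and completes the proof of Theorem 3.1. ∎

### B.3 Proof of Corollary 3.2

For $S\subset\{1,\dots,d\}$, let $\chi_S$ be the parity on $S$. The vectors $g_S=(\chi_S(x_i)/\sqrt{Nw_i})_{i\le N}$ are orthonormal, and they tend to $\chi_S$ as $w$ tends to the uniform distribution. For parities, apply case 3 with $\varepsilon=1/2$ and $\alpha=1/4$.

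For neurons, take $h_S(x)=\mathrm{ReLU}(\sum_{l\in S}x_l)/\sqrt{|S|}$ for every $S$ of even size $k\ge2$. There are $2^{d-1}-1$ such sets. Under the uniform distribution, $\|h_S\|^2=1/2$.

For an even integer $s$, the average of $x_1x_2\,\mathrm{ReLU}(s+x_1+x_2)$ over $x_1,x_2\in\{\pm1\}$ equals $1/2$ if $s=0$ and is zero otherwise. So, under the uniform distribution,

$$|\langle h_S,\chi_S\rangle|=\frac1{2\sqrt k}\,2^{-(k-2)}\binom{k-2}{k/2-1}\ge\frac1{2\sqrt k\,\sqrt{2k}}\ge\frac1{3d}.$$

For $w$ near uniform and a suitable sign of $g_S$, we therefore have $\|h_S\|\le1$ and $\langle h_S,g_S\rangle\ge1/(4d)$. Apply case 3 with $\varepsilon=\alpha=1/(8d)$. ∎

### B.4 Proof of Theorem 4.2

Let $X$ be the $n\times d$ data matrix with columns $X_j$. Since $\log d=o(n)$, we have $|X_j|^2\le2n$ for all $j$ with probability tending to one. We work on this event.

**A point of small objective.** For $j>d/2$, write $X_j=\gamma_j\,y/\sqrt n+\zeta_j$ with $\zeta_j\perp y$. Given $y$, the $\gamma_j$ and $\zeta_j$ are independent standard Gaussians in $\mathbb R$ and $y^\perp$.

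Put $t=\sqrt{\log(d/n)}$. The expected number of such $j$ with $\gamma_j\ge t$ is of order $n\sqrt{d/n}/t\gg n$. So with probability tending to one there are at least $4n$ of them.

By Wendel (1962), the convex hull of $4n$ independent standard Gaussians in $\mathbb R^{n-1}$ misses the origin with probability $2^{-(4n-1)}\sum_{i\le n-2}\binom{4n-1}i$, which tends to zero. By Carathéodory's theorem, there are then convex weights $b_j$ on at most $n$ of these columns with $\sum_jb_j\zeta_j=0$.

The vector $\beta=\sqrt n\,b/\sum_jb_j\gamma_j$ satisfies $X\beta=y$ and $\sum_j|\beta_j|\le\sqrt n/t$. Represent it with $|\theta_{lj}|=|\beta_j|^{1/L}$. Hölder's inequality gives

$$F_D(\theta)=\frac{\lambda L}2\sum_j|\beta_j|^{2/L}\le\frac{\lambda L}2\,n^{1-2/L}\Big(\frac{\sqrt n}t\Big)^{2/L}=\frac L2\,\varepsilon_n.$$

**The trained model is sparse.** Put $q_j=X_j\cdot(y-X\beta)/n$. At a stationary point, $\lambda\theta_{lj}^2=q_j\beta_j$ for every $l$. So $\theta_{\cdot j}=0$ for $j\notin S$, and $|\theta_{lj}|=|\beta_j|^{1/L}$ for $j\in S$.

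For $j\in S$, vary $\beta_j$ while keeping its factors balanced. Second-order stationarity along this curve gives

$$\frac{|X_j|^2}n-\lambda\Big(1-\frac2L\Big)|\beta_j|^{2/L-2}\ge0.$$

Since $L\ge3$, it follows that $|\beta_j|^{2/L}\ge(\lambda/6)^{1/(L-1)}$. Each $j\in S$ thus contributes at least

$$\frac L2\,\lambda^{L/(L-1)}\,6^{-1/(L-1)}\ge\frac1{2n}$$

to the objective. Hence $|S|\le2nF_D(\theta_o)\le2L\varepsilon_nn=o(n)$.

**Part 1.** Condition on the data and on $\theta_o$. There are $e^{o(n)}$ ways to add at most $t_n$ coordinates to $S$. Each resulting support has size $o(n)$, so by Sauer's lemma it produces $e^{o(n)}$ error sets $\{i:y_i\,\beta\cdot x_i\le0\}$.

The forgetting set is independent of this collection. Hoeffding's inequality for sampling without replacement and a union bound show that every error set has the same density in $D_f$ as in $D$, up to a uniform $o(1)$. The same then holds for $D_r$, which proves part 1.

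**Part 2.** Gradient flow from $\theta_o$ keeps the weights outside $S$ at zero and does not increase $F_{D_r}$. A misclassified example has squared error at least $1$. So, along the flow and at its limit,

$$\mathrm{err}_r\le2F_{D_r}(\theta_o)\le\frac{2F_D(\theta_o)}{1-\rho}=o(1).$$

Part 1 gives $\mathrm{err}_f=o(1)$. The golden model is independent of the examples in $D_f$, so Hoeffding's inequality gives $\mathrm{err}_f\ge e^*-o(1)$ for it.

**Part 3.** We have already shown that $\theta_o$ vanishes outside $S$. Define $q_j$ using $D_r$ in place of $D$. Along a flow with $F_{D_r}\le n$, Cauchy–Schwarz gives $|q_j|\le C\sqrt n$, where $C$ depends only on $\rho$. Since $L|\beta_j|\le|\theta_{\cdot j}|^L$,

$$\frac12\frac d{dt}|\theta_{\cdot j}|^2=Lq_j\beta_j-\lambda|\theta_{\cdot j}|^2\le\big(C\sqrt n\,|\theta_{\cdot j}|^{L-2}-\lambda\big)|\theta_{\cdot j}|^2.$$

We have $\lambda\ge1/n$. So for large $n$, the bracket is at most $-\lambda/2$ whenever $|\theta_{\cdot j}|\le n^{-2}$. These weights therefore decay to zero. ∎

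**Depth two.** For $L=2$, stationarity gives $q_j=\lambda\operatorname{sign}\beta_j$ on the support. Off the support, the Hessian block of $\theta_{\cdot j}$ has eigenvalues $\lambda\pm q_j$, so second-order stationarity gives $|q_j|\le\lambda$. These are the optimality conditions of the Lasso, as claimed in Section 4.
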